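# Randomness–Sample Trade-offs for Single-pass Multi-armed Bandits Exploration with Instance-sensitive Sample Complexity

Claude

*Autonomous unpublished manuscript*

## Abstract

We study single-pass best arm identification in streaming Multi-Armed Bandits (MABs), where $n$ arms arrive one at a time and at most $m$ can be stored. Assadi and Wang [NeurIPS 2022] showed that the order of arrival is decisive. In a uniformly random order, an algorithm that knows the smallest gap and the instance complexity can match the offline sample bound up to an additive term. In a fixed order, this is impossible with small memory even if every gap is known. A uniform order takes $\Theta(n\log n)$ random bits. We ask how many are needed.

Suppose the order is drawn uniformly from a public list of $K$ orders. Fix a failure probability $\delta<1/2$ such that $\delta K$ is not an integer. We show that for the best list, and for $m$ at least polylogarithmic, the optimal sample complexity is
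$$\widetilde\Theta\Big((n/m)^{1/\lceil\delta K\rceil}\cdot\sum_{i=2}^n 1/\Delta_{[i]}^{2}\Big),$$
where $\Delta_{[i]}$ is the gap between the best and the $i$-th best mean. The lower bound holds for every list, even when all gaps are known. The algorithm is deterministic, needs only the value of the sum, and uses orders built from list-recoverable codes. We also show that $\Theta(\log\log n)$ random bits are necessary and sufficient to attain the instance-sensitive bound, up to a constant factor, with a single stored arm.

## 1 Introduction

In the pure exploration problem for stochastic MABs, we pull $n$ arms with unknown reward distributions and try to find the one with the largest mean. Classical algorithms [9, 11] adapt to the instance and spend few pulls on clearly suboptimal arms. To do so, they keep returning to the arms still in contention. The streaming model of Assadi and Wang [3] restricts this: an earlier arm can be pulled only if it has been stored.

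In [4], Assadi and Wang studied when instance-sensitive sample complexity is possible in one pass. Their Theorem 4 rules it out for a fixed order, even when all gaps are known. Their Theorem 5 attains it, up to an additive term, when the order is uniformly random and both $\Delta_{[2]}$ and the instance complexity are known. They motivate the random order by an external bank that serves the arms in shuffled order.

Such a bank may be unable to reshuffle a massive collection for every request. It may instead keep a few copies in different orders and serve one at random. This suggests a question between the two theorems:

> *How many orders does the bank need, and how much does each additional order reduce the sample complexity?*

We determine the trade-off up to logarithmic factors. For example, take success probability $0.7$. With a fixed order, the overhead over the offline bound is about $n/m$, and one random bit does not help. Two bits reduce it to about $(n/m)^{1/2}$, and three bits to about $(n/m)^{1/3}$.

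### 1.1 Instance-sensitive Sample Complexity

We use the complexity measures of [4]:
$$\mathbf H_1:=\sum_{i=2}^n\frac1{\Delta_{[i]}^2},\qquad \mathbf H_2:=\sum_{i=2}^n\frac1{\Delta_{[i]}^2}\ln\ln\frac{16}{\Delta_{[i]}}.$$
The constant $16$ ensures $\mathbf H_2\ge\mathbf H_1$. Offline, $O(\mathbf H_2)$ pulls suffice at constant confidence [9, 11]. The notation $\widetilde O$ and $\widetilde\Theta$ hides powers of $\log n$.

### 1.2 Our Contributions

Our main result gives the exact exponent for every number of orders.

> **Result 1 (Informal).** *Fix $K$ and $\delta<1/2$ with $\delta K\notin\mathbb Z$. Let $C\log^2n\le m\le n/C$ for a large constant $C$. For the best list of $K$ orders, the optimal sample complexity with failure probability $\delta$ and known $\mathbf H_1$ is*
> $$\widetilde\Theta\big((n/m)^{1/\lceil\delta K\rceil}\cdot\mathbf H_1\big).$$
> *The answer is the same if all the gaps are known.*

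This follows from Theorems 1 and 3 with $f=\lceil\delta K\rceil$ and a small constant $\eta$. Both theorems also allow $K$ to grow with $n$. For $\delta=1/3$ and $C\log^2n\le m\le n^{1-\Omega(1)}$, they show that $\widetilde O(\mathbf H_1)$ pulls are achievable if and only if $K=\Omega(\log n/\log\log n)$.

With a constant factor more random bits, the logarithmic losses in both samples and memory disappear.

> **Result 2 (Informal).** *There is an explicit distribution over orders, using $O(\log\log n)$ random bits, under which an algorithm that knows $\mathbf H_2$ finds the best arm with high constant probability, $O(\mathbf H_2)$ pulls and one stored arm. Entropy $\Omega(\log\log n)$ is necessary, even with a memory of $n^{0.99}$ arms and all gaps known.*

At constant confidence, this strengthens Theorem 5 of [4]. The number of random bits falls from $\Theta(n\log n)$ to the optimal order, $\Delta_{[2]}$ need not be known, and there is no additive term.

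### 1.3 Related Work

The closest work is [4]. Our lower bound extends its staircase of blocks and its arm trapping argument from one order to many. Other work on adversarial orders uses more passes. Without side information, $O(\log(1/\Delta_{[2]}))$ passes suffice [10], and this is nearly optimal [5]. With $\Delta_{[2]}$ known, the pass complexity of $\widetilde O(\mathbf H_1)$ pulls is $\Theta(\log n)$ up to a $\log\log n$ factor [12]. For recent refinements of the offline benchmark, see [2, 15]. We are not aware of earlier work on the amount of randomness needed in the order of a bandit stream.

Kesselheim, Kleinberg and Niazadeh [13] asked the analogous question for the secretary problem. They showed that entropy $\Theta(\log\log n)$ is necessary and sufficient for constant success probability, and they used codes to build low-entropy orders. In their problem, comparisons are free and decisions are irrevocable. In ours, a stored arm can be replaced and the difficulty is the cost of comparisons.

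We use several standard ideas: the recursive partition of a $k$-d tree [7], a one-dimensional same-type lemma (cf. [6]), list recovery [8], sequential elimination [11], and almost pairwise independence [14]. Relearning a threshold from successive parts of a random stream, as in Section 5.2, is familiar from online allocation [1].

## 2 Preliminaries

**Problem Definition**

There are $n\ge2$ arms, labeled by $[n]$, with rewards in $[0,1]$ and means $\mu_i$. The unique best arm $\star$ has mean $\mu^*$. We write $\Delta_i=\mu^*-\mu_i$. Note that $\mathbf H_1\ge n-1$.

**Problem 1** (Exploration with $K$ orders). *A list of orders $\sigma_1,\dots,\sigma_K$ of $[n]$ and an algorithm are fixed. An adversary who knows both chooses the reward distributions. Then $j\in[K]$ is drawn uniformly and revealed, and the arms arrive once in the order $\sigma_j$. The algorithm must output the best arm.*

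The algorithm may pull the arriving arm and the at most $m$ arms in its memory. A discarded arm is lost. The *sample complexity* is the maximum number of pulls. As in [5, 12], statistics are not charged to the memory.

Our lower bounds allow private randomness, and they accept the label of a discarded arm as an answer. Our algorithms are deterministic and output a stored arm.

## 3 The Simultaneous Trapping Lemma

The hard instance of [4] is a staircase of blocks that stops at a random height. Each block hides one slightly better arm. The algorithm does not know which block is last, so it must search many of them.

A staircase in one order need not be a staircase in another. We therefore nest the staircases. Each step of the staircase for $\sigma_1$ contains an independent staircase for $\sigma_2$, and so on. A reserve of late arms keeps the list of gaps fixed.

Let $\sigma_1,\dots,\sigma_f$ be orders, and let $k\geq 1$ and $h\geq 2$ be integers. Put $\Lambda=k^f$, $G=\lfloor n/h\rfloor$ and $\beta=1/(16n)$. Suppose $X,Y$ are disjoint sets of at least $2\Lambda h$ arms each, and that all of $X$ precedes all of $Y$ in each of the $f$ orders.

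---

`DIST`: **A distribution that is hard for $f$ orders at once**

1. Shrink $X$ to $\Lambda h$ arms and $Y$ to $\Lambda h+(n\bmod h)$ arms.
2. Build a tree with root $X$. For $j=1,\dots,f$, sort each node of depth $j-1$ by $\sigma_j$ and cut it into $k$ consecutive children of equal size. Number the leaves $1,\dots,\Lambda$ lexicographically. Each leaf is a *group* of $h$ arms.
3. Give each internal node $v$ an independent uniform pointer $J_v\in[k]$. Let $\ell^*$ be the leaf reached by following the pointers from the root.
4. Leaf $\ell$ has *height* $\ell$ if, at each ancestor $v$, its path takes a child of index at most $J_v$. Otherwise it has height $\ell-\Lambda$.
5. Split the arms outside $X\cup Y$ into $G-2\Lambda$ groups of size $h$, with fixed heights $-\Lambda,-\Lambda-1,\dots,\Lambda-G+1$.
6. Form $\Lambda$ groups of size $h$ in $Y$, and give them the unused integer heights in $(\ell^*-G,\ell^*]$. The remaining arms of $Y$ get height $\ell^*-G$.
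7. An arm of height $s$ is Bernoulli with mean $\frac12+2\beta s$. In each group, independently choose a uniform *special* arm and add $\beta$ to its mean.

---

**Lemma 3.1** (Simultaneous Trapping Lemma). *Let $\eta\in(0,1)$ and $h=\lceil4(m+1)/\eta\rceil$. All instances of* `DIST` *have the same gaps $\{\Delta_{[i]}\}_{i=2}^n$, each at least $1/(16n)$. For every $j\in[f]$, an algorithm with memory $m$ and at most $\eta^3k\,\mathbf H_1/80$ pulls finds the best arm of* `DIST` *in the order $\sigma_j$ with probability at most $\eta$.*

For the order $\sigma_j$, we reveal every pointer except the $j$-th one on the path to $\ell^*$. A staircase of $k$ steps remains, and its last step cannot be recognized while it passes. The proof is in Appendix C.

## 4 Streaming Lower Bounds for Orders with Little Randomness

### 4.1 A lower bound for every list of orders

**Theorem 1.** *Let $1\le f\le(K+1)/2$ and $\eta\in(0,1)$, and suppose $(n/m)^{1/f}\ge36/\eta$. For every list of $K$ orders there is a family of Bernoulli instances with identical gaps for which the following holds. Every algorithm with memory $m$ and at most*
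$$\frac{\eta^4}{5760}\cdot(n/m)^{1/f}\cdot\mathbf H_1$$
*pulls fails with probability at least $(1-\eta)f/K$ on some instance of the family.*

To apply Lemma 3.1, we need $X$ and $Y$. Repeated halving gives two sets that are separated in each of $2f-1$ orders, and in $f$ of those orders the same set comes first. Halving loses a factor $2^{O(f)}$ in size, which is only a constant factor in $k$. See Appendix B.

### 4.2 A lower bound in terms of entropy

The same argument handles non-uniform distributions.

**Theorem 2.** *Let the order be drawn from any distribution with Shannon entropy at most $b$ bits. Put $r=\lfloor2^{10b}\rfloor$, and suppose $(n/m)^{1/r}\ge360$. There is a family of Bernoulli instances with identical gaps on which every algorithm with memory $m$ and success probability $2/3$ needs $\Omega((n/m)^{1/r}\,\mathbf H_1)$ pulls.*

In both theorems the gaps are at least $1/(16n)$, so $\mathbf H_2=O(\mathbf H_1\log\log n)$. Hence, for $m\le n^{1-\Omega(1)}$, even $\widetilde O(\mathbf H_2)$ pulls require $b=\Omega(\log\log n)$.

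## 5 Instance-sensitive Streaming Algorithms

The first algorithm matches the exponent of Theorem 1.

**Theorem 3.** *There is an absolute constant $C_0$ such that the following holds. Let $1\le f\le K\le n$, $\eta\in(0,1/2)$ and $C_0(K/f)\log^2n\le m\le n$. There are $K$ orders and a deterministic algorithm with memory $m$ that, given $H\ge\mathbf H_1$, makes*
$$O\Big(\frac Kf\cdot(n/m)^{1/f}\cdot H\cdot\log^2n\cdot\log\frac n\eta\Big)$$
*pulls. For every instance, under each of at least $K-f+1$ of the orders, it finds the best arm with probability at least $1-\eta$.*

The second matches the order of the entropy bound in Theorem 2.

**Theorem 4.** *For every constant $\delta\in(0,1)$ there is an explicit list of $O(\log^{12}n)$ orders and a deterministic algorithm that, given $B\ge\mathbf H_2$, finds the best arm with probability at least $1-\delta$. It makes $O(B)$ pulls and stores one arm.*

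Both constructions only divide the stream into consecutive *segments*. The order inside each segment is arbitrary, and the adversary may choose it after seeing the random bits.

### 5.1 The Algorithm for a Short List of Orders

Put $d=\lceil\log_2n\rceil+2$ and $q=\lceil2e^2d\,(K/f)(n/m)^{1/f}\rceil$. The orders come from a list-recoverable code.

**Lemma 5.1.** *Under the hypotheses of Theorem 3, there are maps $c_1,\dots,c_K:[n]\to[q]$ with the following property. For all sets $Z_1,\dots,Z_K\subseteq[q]$ of size at most $d$, fewer than $m$ arms $i$ satisfy $c_j(i)\in Z_j$ for $f$ or more indices $j$.*

The order $\sigma_j$ sorts the arms by $c_j$. Its segments are the sets on which $c_j$ is constant.

Given a set $M$ of arms, call $i\in M$ *early for $j$* if $c_j(i)$ is among the $d$ smallest distinct values of $c_j$ on $M$. Call $i$ a *front-runner of $M$* if it is early for at least $f$ indices $j$. By Lemma 5.1, **every set has at most $m-1$ front-runners**.

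For this algorithm and its analysis, multiply all rewards by $\sqrt H$. Then $\sum_{i\ne\star}\Delta_i^{-2}\le1$, and so
$$\Delta_i\ge1\ \text{ for } i\ne\star,\qquad |\{i:\Delta_i\le g\}|\le1+g^2\ \text{ for all } g\ge0.\tag{1}$$

The *levels* are the powers of two from $1/8$ to $x_{\rm top}\in[\sqrt n,2\sqrt n)$. Let $N$ be the number of levels, and let $\lambda=\ln(2nN/\eta)$. To *query* arm $i$ at level $x$ is to compute its empirical mean $\widehat\mu_i(x)$ from $\lceil\lambda H/x^2\rceil$ pulls. A repeated query reuses the earlier value.

---

**Main Algorithm:** FRONT-RUNNERS

Start with $\theta=-\infty$ and no king. For each segment:

1. Set $M=\emptyset$. Give each level $x<x_{\rm top}$ a quota of $\lceil(40x)^2\rceil+1$ queries.
2. For each arriving arm $i$:

   (a) Query $i$ at level $x=x_{\rm top}$.

   (b) While $\widehat\mu_i(x)+x\ge\theta$, $x>1/8$, and level $x/2$ has quota left: halve $x$ and query $i$ at level $x$.

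   (c) Set $U_i=\widehat\mu_i(x)+x$ and $\theta\leftarrow\max\{\theta,\widehat\mu_i(x)-x\}$.

   (d) Add $i$ to $M$, and delete every $i'\in M$ with $U_{i'}<\theta$.

   (e) Replace $M$ by its set of front-runners.
3. *Playoff (no quotas).* Add the king, if any, to $M$. For $x=x_{\rm top},x_{\rm top}/2,\dots,1/8$, query all of $M$ at level $x$ and keep the $\lfloor1+4x^2\rfloor$ arms with the largest estimates, or all arms if there are fewer. The remaining arm is the new king.

Output the final king.

---

The quotas may leave the best arm apparently tied with many others. Step (e) breaks such ties without pulling: it keeps the arms that would have arrived early in many orders of the list.

To see why this helps, note that each segment containing a nearly best arm moves $\theta$ geometrically towards $\mu^*$. The best arm can therefore remain tied with a set of rivals only if few earlier segments contain an equally good rival. If this happens in $f$ orders, the best arm is a front-runner. Appendix D.1 gives the analysis.

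**Remark 5.2.** For constant $K$ and $m>2\binom Kf d^f$, Reed–Solomon codes make the orders explicit. Take a prime $q\ge K$. Assign each polynomial of degree less than $f$ over $\mathbb F_q$ to at most $\lceil n/q^f\rceil$ arms, and let $c_j$ be evaluation at $j$. Any $f$ values determine the polynomial, so the count in Lemma 5.1 is at most $\lceil n/q^f\rceil\binom Kfd^f$. This is below $m$ for some $q=O(d(n/m)^{1/f})$.

### 5.2 The Algorithm with a Single-arm Memory

We return to rewards in $[0,1]$. Put $\gamma=\delta/5$, $L=\lceil\log_2n\rceil$ and $C=704/\gamma^2$.

**The orders.** Let $Q$ be the least prime above $32(L+1)^4/\gamma^2$. Let $P_i$ be the polynomial over $\mathbb F_Q$ whose coefficients are the $L$ binary digits of $i-1$. Draw $(s_1,s_2,s_3)\in\mathbb F_Q^3$ uniformly, and hash arm $i$ to $s_2P_i(s_1)+s_3$.

For $\ell=0,\dots,L-1$, reserve disjoint sets of $\lfloor\gamma Q/(\ell+2)^2\rfloor$ hash values. Let $S_\ell$ be the arms hashed into the $\ell$-th set. The stream consists of $S_{L-1},\dots,S_0$, followed by a *tail* of all other arms. This gives $Q^3=O(\log^{12}n)$ orders. Each arm lies in $S_\ell$ with the same probability $p_\ell$, where
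$$\frac{\gamma}{2(\ell+2)^2}\le p_\ell\le\frac\gamma{(\ell+2)^2},\qquad \sum_\ell p_\ell\le\gamma.$$

**Rejection times.** Let $V_{i,t}$ be the mean of the first $2^t$ rewards of arm $i$, plus $r_t:=\sqrt{2^{-t}\ln((t+2)/\gamma)}$. Define
$$\tau_i(y)=\min\{2^t:\ t\ge0,\ V_{i,t}\le y\},\qquad\min\emptyset=\infty .$$

**Lemma 5.3.** *There is a power of two $A\ge2n$, with $A=O(B)$ and depending only on $n,B,\gamma$, such that with probability at least $1-2\gamma$,*
$$\tau_\star(\mu^*)=\infty\qquad\text{and}\qquad\sum_{i\ne\star}\tau_i(\mu^*)<A.\tag{2}$$

Define the caps $a_\ell=A/2^\ell$ and the capped costs
$$F_\ell(y;S)=\sum_{i\in S}\min\{\tau_i(y),a_\ell\}.$$

---

**Single-arm Algorithm:** DOUBLING-CAPS

1. Set $y_L=0$. For $\ell=L-1,\dots,0$:

   (a) Pull each $i\in S_\ell$ exactly $\min\{\tau_i(y_{\ell+1}),a_\ell\}$ times, and discard it.

   (b) Let $y_\ell$ be the least $y\ge y_{\ell+1}$ with $F_\ell(y;S_\ell)\le p_\ell CA$.
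2. Pull each tail arm $i$ exactly $\min\{\tau_i(y_0),A\}$ times. Among the arms pulled $A$ times, store the one with the largest score $\min_{2^t\le A}V_{i,t}$. Output it at the end.

Abort if some $y_\ell$ does not exist, or if the number of pulls would exceed $6CA$.

---

The pulls in step 1(a) determine $F_\ell(y;S_\ell)$ for all $y\ge y_{\ell+1}$, so step 1(b) needs no further pulls.

The algorithm maintains a threshold below $\mu^*$ at which testing *every* arm, up to the current cap, would cost $O(A)$. Doubling the cap at most doubles this cost. The next segment then serves as a sample for raising the threshold until the bound is restored. Appendix D.2 shows that almost pairwise independence suffices for this.

## 6 Discussion and Conclusion

We determined how the sample complexity of single-pass exploration decreases with the number of available orders. The overhead is $\widetilde\Theta((n/m)^{1/\lceil\delta K\rceil})$, so once $\delta K$ is large, each further random bit roughly halves the exponent. With $\Theta(\log\log n)$ bits, one stored arm suffices to match the offline $O(\mathbf H_2)$ bound.

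Our upper and lower bounds for short lists differ by logarithmic factors, and Theorem 3 needs a memory of order $(K/f)\log^2n$. We leave open whether its exponent is attainable with a single arm. We also leave open whether it is attainable by an algorithm that cannot look up an arm's position in the other orders.

## A Technical Preliminaries

We use three standard facts.

**Proposition A.1** (Hoeffding). *Let $\widehat\mu$ be the average of $s$ independent $[0,1]$-valued samples with mean $\mu$. For $x>0$, both $\Pr(\widehat\mu\ge\mu+x)$ and $\Pr(\widehat\mu\le\mu-x)$ are at most $e^{-2sx^2}$.*

**Proposition A.2** (Pinsker). *For distributions $\mathsf P,\mathsf Q$ and an event $E$, we have $\mathsf P(E)\le\mathsf Q(E)+\sqrt{D_{\rm KL}(\mathsf Q\|\mathsf P)/2}$.*

**Proposition A.3.** *Suppose two adaptive experiments $\mathsf Q$ and $\mathsf P$ differ only in that one Bernoulli arm has mean $p$ in $\mathsf Q$ and mean $p+\beta\in[0.3,0.7]$ in $\mathsf P$. Then the divergence between their transcripts satisfies*
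$$D_{\rm KL}(\mathsf Q\|\mathsf P)\le5\beta^2\cdot\mathbb E_{\mathsf Q}[\text{number of pulls of that arm}].$$

The last fact follows from the chain rule and the bound $D_{\rm KL}({\rm Bern}(p)\|{\rm Bern}(p'))\le(p-p')^2/(p'(1-p'))$.

## B Missing Proofs of Section 4 (Lower Bounds)

**Claim B.1.** *For any $r\ge1$ orders of $[n]$, there are two disjoint sets of $\lfloor n/2^r\rfloor$ arms each such that, in every one of the orders, one set entirely precedes the other.*

*Proof.* Start with the first and the last $\lfloor n/2\rfloor$ arms of the first order. Given two sets of size $s$, scan the next order until $\lfloor s/2\rfloor$ arms of one set have appeared. Keep those arms, and keep $\lfloor s/2\rfloor$ arms of the other set that have not appeared. Passing to subsets preserves the earlier separations. ∎

We also need a calculation. Let $h=\lceil4(m+1)/\eta\rceil\le9m/\eta$, and let $s\ge1$ satisfy $(n/m)^{1/s}\ge36/\eta$. Then $(n/h)^{1/s}\ge(\eta/9)(n/m)^{1/s}\ge4$. Hence $k_s:=\lfloor\frac14(n/h)^{1/s}\rfloor$ satisfies
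$$k_s\ge1,\qquad k_s\ge\frac\eta{72}(n/m)^{1/s},\qquad 2k_s^s\,h\le\frac n{2^{2s-1}}.\tag{3}$$

### B.1 Proof of Theorem 1

Apply Claim B.1 to $2f-1\le K$ of the orders. One of the two sets, call it $X$, precedes the other set $Y$ in at least $f$ of them. By (3), both sets have at least $2k_f^fh$ arms.

Apply Lemma 3.1 to these $f$ orders with $k=k_f$. By (3), the budget in the theorem is at most $\eta^3k\mathbf H_1/80$. So the algorithm fails on `DIST` with probability at least $1-\eta$ under each of the $f$ orders.

Averaged over all $K$ orders and over `DIST`, its failure probability is at least $(1-\eta)f/K$. Some instance attains this average. ∎

### B.2 Proof of Theorem 2

Apply Markov's inequality to $\log_2(1/\Pr(\sigma))$. It shows that the orders of probability at least $2^{-10b}$ carry mass at least $0.9$. There are at most $r$ such orders.

Apply Claim B.1 to them. One of the two sets precedes the other in some $f\le r$ orders of total mass at least $0.45$. Take $\eta=0.1$ and $k=k_r$. By (3), we have $2k^fh\le2k^rh\le n/2^r$, so the sets are large enough for Lemma 3.1.

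An algorithm with at most $\eta^3k\mathbf H_1/80$ pulls therefore fails with probability at least $0.45\cdot0.9>1/3$. Since $k=\Omega((n/m)^{1/r})$, the theorem follows. ∎

## C Proofs of Section 3 – The Simultaneous Trapping Lemma

**The gaps.** Consider a leaf of positive height other than $\ell^*$. Its path leaves the path to $\ell^*$ at some node $v$, through a child of index less than $J_v$. Thus $\ell^*$ is the highest leaf.

Steps 4 and 5 use $G-\Lambda$ distinct heights. All lie in $(\ell^*-G,\ell^*]$, because $\ell^*\le\Lambda$. So step 6 is well defined, and exactly one group has each height in this interval. The list of gaps is therefore the same in every instance.

The best arm is the special arm of $\ell^*$. The other arms of that leaf have gap $\beta$, and an arm $s\ge1$ heights lower has gap at least $2s\beta$. Hence
$$\mathbf H_1\le\frac h{\beta^2}\Big(1+\sum_{s\ge1}\frac1{4s^2}\Big)\le\frac{2h}{\beta^2}.$$
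All means lie in $[0.3,0.7]$.

**Few pulls are made while the last step passes.** Fix $j\in[f]$ and an algorithm with at most $T\le\eta^3k\mathbf H_1/80$ pulls. Let $v$ be the node of depth $j-1$ on the path to $\ell^*$, with children $v_1,\dots,v_k$.

*Window $a$* begins when the first arm of $v_a$ arrives in $\sigma_j$. It ends when the algorithm moves on from the last arm of $v_a$. By the construction of the tree, the windows are disjoint and occur in increasing order.

The node $v$ is determined by the pointers at smaller depths. Condition on these, on all remaining pointers except $J_v$, and on all special arms. Then $J_v$ is still uniform. Write $I_a$ for the instance with $J_v=a$.

The instances $I_a$ and $I_k$ differ only on $v_{a+1}\cup\dots\cup v_k\cup Y$, and these arms arrive after window $a$. So the number $T_a$ of pulls made during window $a$ has the same law under both instances. It follows that
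$$\mathbb E[T_{J_v}]=\frac1k\sum_{a=1}^k\mathbb E_{I_k}[T_a]\le\frac Tk .$$
Remove the conditioning, and put $t=\eta^2h/(10\beta^2)\ge4T/(\eta k)$. Markov's inequality gives $\Pr(T_{J_v}>t)\le\eta/4$.

**Few pulls cannot trap the best arm.** Consider the following experiment $\mathsf P$. Draw an instance from `DIST` and run the algorithm with these rules:

- If it attempts more than $t$ pulls during window $J_v$, stop and *lose*.
- If the best arm is stored at the end of that window, stop and *win*.
- Otherwise finish the run, and *win* if the output is the label of the best arm.

The algorithm succeeds with probability at most $\mathsf P(\text{win})+\eta/4$. In this experiment, the best arm can be pulled only during window $J_v$.

Let $\mathsf Q$ be the same experiment, except that the special arm of $\ell^*$ does not receive its extra $\beta$. The rules still refer to that arm. Under $\mathsf Q$, given the pointers, the unstopped run is independent of which of the $h$ arms of $\ell^*$ is special.

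A win requires this arm to be one of $m$ stored arms or the output. Therefore $\mathsf Q(\text{win})\le(m+1)/h\le\eta/4$. By the same independence, the arm is pulled at most $t/h$ times in expectation.

Apply Proposition A.3 conditionally on the random choices of `DIST`, and average. This gives $D_{\rm KL}(\mathsf Q\|\mathsf P)\le5\beta^2t/h=\eta^2/2$. By Proposition A.2, $\mathsf P(\text{win})\le\eta/4+\eta/2$. So the success probability is at most $\eta$. ∎

## D Missing Analysis of the Algorithms

### D.1 Proof of Theorem 3

*Proof of Lemma 5.1.* Choose all values $c_j(i)$ independently and uniformly. It suffices to consider sets $Z_j$ of size exactly $d$, and there are at most $q^{dK}$ choices of them. For a fixed choice, each arm satisfies the condition independently, with probability
$$p\le\binom Kf\Big(\frac dq\Big)^f\le\Big(\frac{eKd}{fq}\Big)^f\le(2e)^{-f}\cdot\frac mn .$$
The probability that at least $m$ arms do so is at most $(enp/m)^m\le2^{-fm}$. The union bound succeeds when $fm>dK\log_2q$. Both $d$ and $\log_2q$ are $O(\log n)$, so this holds for large $C_0$. ∎

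**Lemma D.1** (Sample and space complexity). FRONT-RUNNERS *stores at most $m$ arms and makes $O(qN\lambda H)$ pulls.*

*Proof.* Apart from the arriving arm, it holds the king and at most $m-1$ front-runners. Since $H\ge n-1$ and $x<2\sqrt n$, a query at level $x$ costs $O(\lambda H/x^2)$ pulls.

In one segment, steps 2 and 3 each make $O(x^2)$ queries at level $x$. At the top level this holds because $n\le x_{\rm top}^2$. At lower levels it follows from the quota in step 2, and from $|M|\le1+16x^2$ in step 3. Summing over the $N$ levels and $q$ segments proves the lemma. ∎

This is the bound stated in Theorem 3. It remains to prove correctness.

Draw all estimates in advance. By Proposition A.1 and a union bound, with probability at least $1-\eta$,
$$|\widehat\mu_i(x)-\mu_i|\le x\qquad\text{for all arms } i\text{ and levels }x.$$
Assume this from now on. Then $\theta\le\mu^*$ at all times, and $U_i\ge\mu_i$. Call an arm *rejected* if step 2(b) ends with $\widehat\mu_i(x)+x<\theta$.

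**Claim D.2.** *Let $D$ be the value of $\mu^*-\theta$ at the start of a segment, and put*
$$w=\max\{1/8,\ \min\{x_{\rm top},D/18\}\}.$$
*Every arm of the segment that is not rejected ends at a level $x\le w$. After any arm $i$ of the segment is processed, $\theta\ge\mu_i-2w$.*

*Proof.* Suppose an arm that is not rejected ends at a level $x>1/8$. Then the quota of level $y=x/2$ is exhausted.

Each arm that used this quota passed the test at level $2y$, so its gap is at most $D+4y$. By (1), $(40y)^2+1\le1+(D+4y)^2$. Thus $x=2y\le D/18$, which proves the first statement.

For the second, a rejected arm has $\mu_i<\theta$. For any other arm, step 2(c) ensures $\theta\ge\mu_i-2x$. ∎

We now identify the orders on which the algorithm may fail. For an order $\sigma_j$, take the smallest gap in each nonempty segment that precedes the segment of $\star$. Let $g_j$ be the $d$-th smallest of these numbers, or $\infty$ if there are fewer than $d$. The value $g_j$ depends only on the instance and on $c_j$. By definition,
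$$\text{fewer than $d$ segments before that of $\star$ in $\sigma_j$ contain an arm of gap less than } g_j.\tag{4}$$

**Claim D.3.** *Run the algorithm on $\sigma_j$. From the arrival of $\star$ to the end of its segment, every arm in $M$ after step 2(d) has gap less than $g_j$.*

*Proof.* We may assume $g:=g_j<\infty$. By (1), $g\ge1$. There are $d$ earlier segments that each contain an arm of gap at most $g$.

The quantity $D=\mu^*-\theta$ never increases. By Claim D.2, it is at most $g+4\sqrt n$ after the first of these segments. Each later one takes $D$ to some
$$D'\le g+\max\{1/4,\ D/9\}\le\tfrac54g+\tfrac19D .$$
This implies $D'-\frac32g\le\frac19(D-\frac32g)$. At the start of the segment of $\star$, we therefore have
$$D\le\tfrac32g+4\sqrt n\cdot9^{-(d-1)}\le2g .$$
So $w\le g/8$ in that segment.

Once $\star$ has been processed, $\theta\ge\mu^*-2w$. An arm $i$ that survives step 2(d) belongs to the current segment and was not rejected. Hence
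$$\mu_i\ge U_i-2w\ge\theta-2w\ge\mu^*-4w,$$
and its gap is at most $g/2$. ∎

Call $j$ *good* if $g_{j'}\ge g_j$ for at least $f$ indices $j'$, counting $j$ itself. Sorting the values $g_j$ shows that at least $K-f+1$ indices are good.

**Lemma D.4** (Correctness). *If $j$ is good, the algorithm outputs $\star$ on $\sigma_j$.*

*Proof.* Step 2(d) never deletes $\star$, since $U_\star\ge\mu^*\ge\theta$.

Consider step 2(e) at a time when $\star\in M$. By Claim D.3, all arms in $M$ have gap less than $g_j$. For each $j'$ with $g_{j'}\ge g_j$, statement (4) shows that $c_{j'}$ takes fewer than $d$ distinct values on $M$ below $c_{j'}(\star)$. So $\star$ is early for $j'$. There are at least $f$ such indices, so $\star$ is a front-runner and is kept.

Thus $\star$ reaches the playoff. At level $x$, an arm whose estimate is at least that of $\star$ has gap at most $2x$. By (1), there are at most $\lfloor1+4x^2\rfloor$ such arms, including $\star$. So $\star$ survives every level and becomes the king. It wins every later playoff for the same reason. ∎

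Lemmas D.1 and D.4 prove Theorem 3.

### D.2 Proof of Theorem 4

Constants in this subsection may depend on $\gamma$.

*Proof of Lemma 5.3.* By Proposition A.1, $\Pr(V_{\star,t}\le\mu^*)\le\gamma^2/(t+2)^2$. These probabilities sum to at most $\gamma$.

For $i\ne\star$, let $t_i$ be the least $t$ with $r_t\le\Delta_i/2$. Then $2^{t_i}=O(\Delta_i^{-2}\ln\ln(16/\Delta_i))$. Since $r_t$ is decreasing, Proposition A.1 gives $\Pr(\tau_i(\mu^*)>2^t)\le\exp(-2^t\Delta_i^2/2)$ for all $t\ge t_i$. Hence
$$\mathbb E\,\tau_i(\mu^*)\le2^{t_i}+\sum_{t\ge t_i}2^te^{-2^t\Delta_i^2/2}=2^{t_i}+O(\Delta_i^{-2}).$$
The sum of these expectations is at most $C_1B$, for a constant $C_1$ depending only on $\gamma$.

Let $A$ be the least power of two above $\max\{2n,C_1B/\gamma\}$. Then $A=O(B)$, because $B\ge n-1$. Markov's inequality finishes the proof. ∎

Fix the reward sequences of all arms, and assume they satisfy (2). Only the hash is now random.

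Write $F_\ell(y)=F_\ell(y;[n])$. Each of its summands is a nonincreasing, right-continuous step function of $y$ with finitely many values. Moreover, for all $y$,
$$F_\ell(\mu^*)\le2A,\qquad F_L(y)\le A,\qquad F_\ell(y)\le2F_{\ell+1}(y).\tag{5}$$

For $i\ne i'$, the probability that $P_i(s_1)=P_{i'}(s_1)$ is at most $\varepsilon:=L/Q$. Conditioned on these values being different, the two hashes are independent and uniform. So $\Pr(i,i'\in S_\ell)\le p_\ell^2+\varepsilon p_\ell$. For each fixed $y$, it follows that
$$\mathbb E\,F_\ell(y;S_\ell)=p_\ell F_\ell(y),\qquad {\rm Var}\,F_\ell(y;S_\ell)\le p_\ell\big(a_\ell F_\ell(y)+\varepsilon F_\ell(y)^2\big).\tag{6}$$

**Claim D.5.** *With probability at least $1-\gamma$, the following hold for all $\ell<L$:*

*(i) $F_\ell(\mu^*;S_\ell)\le p_\ell CA$.*

*(ii) Every $y$ with $F_\ell(y)>2CA$ has $F_\ell(y;S_\ell)>p_\ell CA$.*

*Proof.* By (5), a failure of (i) is a deviation of at least $p_\ell CA/2$ from the mean.

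For (ii), consider the vectors $(\min\{\tau_i(y),a_\ell\})_{i\in[n]}$ over all $y$ with $F_\ell(y)>2CA$. If there are any, they form a finite chain in the coordinatewise order. It suffices to check one value $y'$ that gives the smallest vector, and $y'$ does not depend on the hash. A failure at $y'$ is a deviation of at least $p_\ell F_\ell(y')/2$.

By (6) and Chebyshev's inequality, each of these two failures has probability at most $\frac4{p_\ell}\big(\frac{2^{-\ell}}C+\varepsilon\big)$. Since $\sum_{\ell\ge0}(\ell+2)^22^{-\ell}=22$, the total failure probability is at most
$$\frac{16}\gamma\Big(\frac{22}C+\varepsilon(L+1)^3\Big)\le\gamma.$$
∎

Consider the run without the limit on pulls, and suppose the conclusions of Claim D.5 hold. Downward induction on $\ell$ shows that every $y_\ell$ exists and that
$$y_\ell\le\mu^*,\qquad F_\ell(y_\ell)\le2CA.\tag{7}$$
The case $\ell=L$ follows from (5). For $\ell<L$, part (i) makes $\mu^*$ feasible in step 1(b), which gives the first inequality. Part (ii) then gives the second.

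**Sample complexity.** Let $\bar y_\ell$ be the least $y\ge0$ with $F_\ell(y)\le2CA$. This value does not depend on the hash, and (7) gives $y_\ell\ge\bar y_\ell$. So step 1 costs at most
$$\sum_{\ell<L}F_\ell(\bar y_{\ell+1};S_\ell).$$
By (5) and (6), this sum has expectation at most $4CA\sum_\ell p_\ell\le4CA\gamma$. It exceeds $4CA$ with probability at most $\gamma$.

Step 2 costs at most $F_0(y_0)\le2CA$. Outside the failure events above, the limit of $6CA$ pulls is therefore not exceeded.

**Correctness.** The best arm lies in the tail with probability at least $1-\gamma$. In that case it is pulled $A$ times, because $\tau_\star(y_0)\ge\tau_\star(\mu^*)=\infty$. By (2), its score exceeds $\mu^*$, while every other arm has score at most $\mu^*$. So it is stored and never replaced.

The total failure probability is at most $2\gamma+\gamma+\gamma+\gamma=\delta$. The algorithm makes at most $6CA=O(B)$ pulls and stores one arm. ∎
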